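\documentclass[11pt]{article}

\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}{Remark}

\newcommand{\val}[1]{[\![{#1}]\!]}
\newcommand{\descr}[1]{(\![{#1}]\!)}
\newcommand{\bel}{\mathsf{bel}}
\newcommand{\pl}{\mathsf{pl}}
\newcommand{\mass}{\mathsf{m}}

\title{A short proof of the representation theorem\\ for conceptual $DS$-structures}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this paper, we give a short, self-contained proof of the theorem of Frittella, Manoorkar, Palmigiano, Tzimoulis and Wijnberg that the belief and plausibility functions of a mass function on a finite concept lattice become inner and outer measures along a meet-preserving embedding. The proof also shows that an ordinary finite probability space suffices: its sample space is the order relation on the concepts with nonempty extension.
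\end{abstract}

\section{Introduction}
\label{sec:intro}

\paragraph{Belief functions as inner measures.}
Dempster-Shafer theory \cite{Dempster,Shafer76} describes the support for a proposition by two numbers, its \emph{belief} and its \emph{plausibility}. Fagin and Halpern \cite[Theorem 3.3]{FH} showed that, over a finite set, these are the inner and outer measures of a corresponding subset of a suitable probability space.

\paragraph{From sets to concepts.}
Belief functions have also been studied on finite lattices \cite{Grabisch,Machida} and, in particular, on distributive ones \cite{Zhou}. Frittella, Manoorkar, Palmigiano, Tzimoulis and Wijnberg \cite{FMPTW} define belief and plausibility on the finite concept lattices of formal concept analysis \cite{GW}. Their main result \cite[Theorem 3.4]{FMPTW} represents both functions at once, as the inner and outer measures of a \emph{conceptual probability space}.\footnote{All references to \cite{FMPTW} are to the arXiv version.} They give two proofs, which are the only earlier ones known to us. The algebraic proof works in the product of all principal ideals of the concept lattice. The frame theoretic proof builds a formal context and analyses it in five lemmas.

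\paragraph{Forgetting joins.}
Both proofs carry the full lattice structure of the principal ideals into the representing space. But the embedding is only required to preserve meets, and principal down-sets turn the meets of any lattice into intersections. We can therefore work in a powerset. We take the powerset of the set of pairs $b\leq d$ of concepts with nonempty extension, and let concepts constrain $b$ while measurable sets constrain $d$. The identity for belief is then read off the pairs $(d,d)$, and the identity for plausibility off the pairs $(c\wedge d,d)$. No auxiliary lemma or preliminary reduction is needed.

\paragraph{Origin of the ideas.}
A sample space of pairs, with one measurable block for each element that can carry mass, is the device of Fagin and Halpern. Their pairs consist of a set and one of its members (see the account in \cite[Theorem 2.2]{FMPTW}). Both proofs in \cite{FMPTW} adapt this device, and our blocks are the underlying sets of the principal ideals in their algebraic proof, with any empty concept removed. Representing belief by a meet-preserving map into a probability algebra goes back to Shafer \cite{Shafer79}. What we add is the observation that the blocks can be treated as bare sets, even when the concept lattice is not distributive, and the shorter argument that results.

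\paragraph{Structure of the paper.}
Section \ref{ssec:prelim} collects the definitions, and Section \ref{ssec:theorem} proves the theorem and compares the proof with the earlier ones. Section \ref{sec:ex:bottom} displays the construction on a small database. Section \ref{sec:ex:joins} gives an example in which no representation preserves joins.

\section{Conceptual $DS$-structures and ordinary probability spaces}
\label{sec:main}

In this section, we recall the setting of \cite[Section 3.1]{FMPTW} and prove the representation theorem directly from the definitions.

\subsection{Preliminaries and definitions}
\label{ssec:prelim}

\paragraph{Contexts and concepts.}
A \emph{formal context} $\mathbb{P}=(A,X,I)$ consists of a set $A$ of objects, a set $X$ of features and a relation $I\subseteq A\times X$. For $B\subseteq A$ and $Y\subseteq X$, write $B^\uparrow$ for the set of features related to every object in $B$, and $Y^\downarrow$ for the set of objects related to every feature in $Y$. A \emph{concept} is a pair $c=(\val{c},\descr{c})$ with $\val{c}^\uparrow=\descr{c}$ and $\descr{c}^\downarrow=\val{c}$, and $\val{c}\subseteq A$ is its \emph{extension}. Ordered by inclusion of extensions, the concepts form a complete lattice $\mathbb{P}^+$, with least element $\bot$ and greatest element $\top$. As in \cite{FMPTW}, we call $\mathbb{P}$ \emph{finite} when $\mathbb{P}^+$ is finite; the sets $A$ and $X$ may be infinite.

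Every powerset is a concept lattice (cf.~\cite{GW}). Indeed, in the context $(S,S,\neq)$ both $(\cdot)^\uparrow$ and $(\cdot)^\downarrow$ are complementation, so every subset of $S$ is an extension. We identify $(S,S,\neq)^+$ with $\mathcal{P}(S)$.

\paragraph{Masses and measures.}
The theorem relates the following two kinds of structure.

\begin{definition}
\label{def:DS}
A \emph{conceptual $DS$-structure} $(\mathbb{P},\mass)$ consists of a finite formal context $\mathbb{P}$ and a \emph{mass function} on it, that is, a map $\mass:\mathbb{P}^+\to[0,1]$ whose values sum to $1$, with $\mass(\bot)=0$ in case $\val{\bot}=\varnothing$. Its \emph{belief} and \emph{plausibility functions} are
\[
\bel_\mass(c):=\sum_{d\leq c}\mass(d)
\qquad\text{and}\qquad
\pl_\mass(c):=\sum_{d\,:\,\val{c\wedge d}\neq\varnothing}\mass(d).
\]
\end{definition}

\begin{definition}
\label{def:PS}
A \emph{(finite) conceptual probability space} $(\mathbb{P}',\mathbb{A},\mu)$ consists of a finite formal context $\mathbb{P}'$, a Boolean algebra $\mathbb{A}$ with an embedding of bounded lattices $e:\mathbb{A}\hookrightarrow\mathbb{P}'^+$, and a probability measure $\mu$ on $\mathbb{A}$.
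\end{definition}

Here $\mathbb{A}$ is finite, so it is a $\sigma$-algebra, and finite and countable additivity agree. The map $e$ has a right adjoint $\iota$ and a left adjoint $\gamma$: for $Z\in\mathbb{P}'^+$, the element $\iota(Z)$ is the greatest $U\in\mathbb{A}$ with $e(U)\leq Z$, and $\gamma(Z)$ is the least $U\in\mathbb{A}$ with $Z\leq e(U)$. The \emph{inner} and \emph{outer measures} are
\[
\mu_*(Z):=\mu(\iota(Z))\qquad\text{and}\qquad\mu^*(Z):=\mu(\gamma(Z)).
\]
When $\mathbb{P}'^+=\mathcal{P}(S)$, this is an ordinary finite probability space on $S$ with its usual inner and outer measures.

\subsection{Representing conceptual $DS$-structures on their order relation}
\label{ssec:theorem}

The first sentence of the next theorem is the result of \cite[Theorem 3.4]{FMPTW}. The second is a by-product of our proof.

\begin{theorem}
\label{th:main}
Every conceptual $DS$-structure $(\mathbb{P},\mass)$ admits a finite conceptual probability space $(\mathbb{P}',\mathbb{A},\mu)$ and a meet-preserving embedding $h:\mathbb{P}^+\hookrightarrow\mathbb{P}'^+$ with
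\[
\bel_\mass(c)=\mu_*(h(c))\quad\text{and}\quad\pl_\mass(c)=\mu^*(h(c))
\qquad\text{for all }c\in\mathbb{P}^+.
\]
Moreover, $\mathbb{P}'^+$ can be taken to be the powerset of a finite set.
\end{theorem}

\begin{proof}
Let $F$ be the finite set of concepts with nonempty extension. Only $\bot$ can be missing from $F$, and then its mass is $0$. Hence $\mu(U):=\sum_{d\in U}\mass(d)$ is a probability measure on $\mathbb{A}:=\mathcal{P}(F)$. Put
\[
S:=\{(b,d)\in F\times F\mid b\leq d\}
\]
and $\mathbb{P}':=(S,S,\neq)$, so that $\mathbb{P}'^+=\mathcal{P}(S)$. For $c\in\mathbb{P}^+$ and $U\subseteq F$, let
\[
h(c):=\{(b,d)\in S\mid b\leq c\}
\qquad\text{and}\qquad
e(U):=\{(b,d)\in S\mid d\in U\}.
\]
The map $h$ preserves all meets, since $b$ lies below a meet iff it lies below each of its terms. The map $e$ is a Boolean algebra embedding, since it takes preimages under the surjection $S\to F$, $(b,d)\mapsto d$. Furthermore,
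\begin{align}
e(U)\subseteq h(c)&\quad\text{iff}\quad U\subseteq\{d\in F\mid d\leq c\},
\label{eq:inner}\\
h(c)\subseteq e(U)&\quad\text{iff}\quad \{d\in F\mid \val{c\wedge d}\neq\varnothing\}\subseteq U.
\label{eq:outer}
\end{align}
From left to right, apply the inclusion to the pair $(d,d)$ in \eqref{eq:inner}, and to the pair $(c\wedge d,d)$ in \eqref{eq:outer}. From right to left, \eqref{eq:inner} holds because $b\leq d\leq c$ implies $b\leq c$, and \eqref{eq:outer} holds because $(b,d)\in h(c)$ implies $\varnothing\neq\val{b}\subseteq\val{c\wedge d}$.

Thus the sets in braces in \eqref{eq:inner} and \eqref{eq:outer} are $\iota(h(c))$ and $\gamma(h(c))$, respectively. By Definition \ref{def:DS}, their measures are $\bel_\mass(c)$ and $\pl_\mass(c)$. Finally, $h$ is injective, because $c$ is the join in $\mathbb{P}^+$ of the members of $\iota(h(c))=\{d\in F\mid d\leq c\}$.
\end{proof}

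\begin{remark}
\label{rem:comparison}
The following steps of the proofs in \cite{FMPTW} are no longer needed.
\begin{itemize}
\item The frame theoretic proof uses four lemmas \cite[Lemmas 3.5--3.8]{FMPTW} to show that the blocks, their unions and the values of $h$ are extensions of concepts. The algebraic proof instead obtains its context from the representation theorem for complete lattices. In $(S,S,\neq)$, every set is an extension.
\item Both proofs generate $\mathbb{A}$ inside a possibly non-distributive lattice, verify that it is Boolean, and evaluate $\iota$ and $\gamma$ by decomposing joins and meets into atoms. Here $\mathbb{A}$ is a powerset from the start, and \eqref{eq:inner} and \eqref{eq:outer} are the defining properties of the two adjoints.
\item Both proofs rely on $\val{\bot}=\varnothing$. The frame theoretic proof assumes this without loss of generality, and the algebraic proof uses it when it treats $c\wedge d\neq\bot$ as equivalent to $\val{c\wedge d}\neq\varnothing$. The assumption can be arranged by first adding a feature that no object has. The proof above applies to the given context as it stands.
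\end{itemize}
\end{remark}

\begin{remark}
It is observed in \cite[Remark 1]{FMPTW} that the powerset of the set of concepts cannot in general serve as $\mathbb{P}'^+$, since the measurable sets would fill it and inner and outer measures would coincide. This is consistent with Theorem \ref{th:main}: we use sets of concepts only for $\mathbb{A}$, and sets of \emph{pairs} of concepts for $\mathbb{P}'^+$.
\end{remark}

\section{Example: mass on the bottom concept}
\label{sec:ex:bottom}

In this section, we display the construction for a structure with $\val{\bot}\neq\varnothing$.

\paragraph{The scenario.}
The movie database of \cite[Section 4, Case 3]{FMPTW} has four concepts: $\bot$, $\top$, and the incomparable concepts $c_1$ (romantic comedy) and $c_3$ (action movie). One movie belongs to both genres, so $\bot=c_1\wedge c_3$ has nonempty extension and $F=\mathbb{P}^+$. The combined preferences of the two viewers give the masses in the last row below.

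\paragraph{The sample space.}
The nine points $(b,d)$ of $S$ are marked in the table, with those of $h(c_1)$ filled in. The measurable sets are the unions of columns.
\[
\begin{array}{|c||c|c|c|c|}
\hline
 & d=\bot & d=c_1 & d=c_3 & d=\top\\
\hline\hline
b=\top & & & & \circ\\
\hline
b=c_3 & & & \circ & \circ\\
\hline
b=c_1 & & \bullet & & \bullet\\
\hline
b=\bot & \bullet & \bullet & \bullet & \bullet\\
\hline\hline
\mass(d) & 0.81 & 0.09 & 0.09 & 0.01\\
\hline
\end{array}
\]
The set $h(c_1)$ contains exactly the first two columns and meets all four. Its inner measure is therefore $0.9=\bel_\mass(c_1)$, and its outer measure is $1=\pl_\mass(c_1)$. Summing the masses of the concepts $d$ with $c_1\wedge d\neq\bot$ would give $0.1$ instead, so the distinction in the last item of Remark \ref{rem:comparison} matters here.

\section{Example: an obstruction to preserving joins}
\label{sec:ex:joins}

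A non-distributive lattice has no lattice embedding into a powerset, so one might hope that a non-Boolean $\mathbb{P}'^+$ would allow $h$ to preserve joins as well. In general it does not.

\paragraph{The scenario.}
Let $\mathbb{P}=(\{1,2,3\},\{1,2,3\},=)$. Its concepts are $\bot$, $\top$ and three atoms $c_1,c_2,c_3$, with $\val{c_i}=\{i\}$ and $c_1\vee c_2=\top$. Give each atom mass $1/3$. Then $\pl_\mass(c_i)=1/3$ and $\pl_\mass(\top)=1$.

\paragraph{The obstruction.}
In any conceptual probability space the left adjoint $\gamma$ preserves joins, so $\mu^*(Z\vee Z')\leq\mu^*(Z)+\mu^*(Z')$. A join-preserving map $h$ with $\pl_\mass=\mu^*\circ h$ would thus give
\[
1=\pl_\mass(c_1\vee c_2)\leq\pl_\mass(c_1)+\pl_\mass(c_2)=2/3,
\]
which is false.

\section{Conclusion}
\label{sec:conclusion}

We have derived the representation theorem of \cite{FMPTW}, in its full generality, from two equivalences about the order relation of a finite concept lattice.

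\paragraph{One measurable space for all evidence.}
The set $S$ and the maps $e$ and $h$ depend only on $\mathbb{P}$, and the mass function enters only through $\mu$. If $\mathbb{P}$ has $n$ concepts, then $S$ has at most $n(n+1)/2$ points.

\paragraph{Where non-distributivity appears.}
By Theorem \ref{th:main}, the representing space can always be classical. What distinguishes the conceptual setting from that of Fagin and Halpern is the embedding: it can always be chosen to preserve meets but, by Section \ref{sec:ex:joins}, not always joins.

\end{document}
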